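# Provable Limits of Policy Learning from Crowd Preferences in Contextual Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data for policy learning usually come from many annotators, each of whom answers only a few queries. Ji et al. (2023) model an annotator's bias as a monotone distortion of the true reward, and they leave open what happens when feedback comes from a mixture of such annotators. Every member of such a crowd ranks the actions correctly, so pooling them might seem harmless. In this work, we determine its cost for every sampling distribution. If each annotator answers $k$ pairwise queries, the optimal policy can be learned if and only if the comparison graph of every state has diameter at most $2\lceil k/2\rceil$. When it can, the large-sample minimax suboptimality is given, up to a logarithmic factor, by an explicit sum over short paths. The lower bounds hold for all algorithms and for biases arbitrarily close to the identity. Ratings from the same crowd keep their usual rate, and they can be more sample-efficient by an arbitrarily large power of the number of actions.

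## 1 Introduction

When a reward function must be learned from people, one can ask them to rate actions or to compare them. Ji et al. (2023) study this choice in offline contextual bandits. Their annotator perceives $\bar h(r)$ in place of the true reward $r$, where $\bar h$ is unknown and increasing. They prove negative results for the LCB algorithm on ratings. They contrast these with an $n^{-1/2}$ guarantee for pessimistic MLE on Bradley-Terry-Luce (BTL) preferences, which requires only that a pairwise concentrability coefficient $C^\dagger$ be finite. They also introduce a biased BTL model, in which comparisons are made according to $\bar h(r)$. Their paper closes by asking how ratings and preferences compare when feedback comes from a group of annotators.

In a single-state bandit, $C^\dagger$ is finite whenever the graph of compared pairs is connected. Connectivity suffices for one annotator, biased or not, because log-odds add along paths. We ask how far this guarantee extends to a crowd in which every annotator has a different $\bar h$ and answers $k$ queries.

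Our first result is an exact threshold. Learning is possible if and only if the comparison graphs have diameter at most $2\lceil k/2\rceil$. One answer per annotator thus supports inference across two edges, a second adds nothing, and a third extends the reach to four. Beyond the threshold, two crowds that unanimously favor different actions can generate identically distributed data.

Our main result gives the rate for every sampling distribution. Weight a path by the product of the sampling probabilities of its edges, omitting the largest if the path has even length. Let $\kappa_k(a,b)$ be the total weight of the paths from $a$ to $b$ of length at most $2\lceil k/2\rceil$. For fixed $k$ and small $\varepsilon$, resolving a reward gap $\varepsilon$ between $a$ and $b$ takes
$$\Theta\left(\frac{1}{\kappa_k(a,b)\,\varepsilon^2}\right)$$
annotators. The constants do not depend on the sampling distribution or the size of the bandit.

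Finally, we compare with ratings. Suppose each of $A$ actions is described by $m$ attributes and each query varies one attribute. Ratings from the crowd need about $A/\varepsilon^2$ samples. Preferences from the crowd, when they suffice at all, need about $A^{2\lceil m/2\rceil-1/m}/\varepsilon^2$.

### 1.1 Related Works

**Preferences on a comparison graph.** For a single BTL annotator, estimation error is governed by the Laplacian spectrum and by effective resistances (Shah et al., 2015; Hendrickx et al., 2019; Chen, 2023; Han et al., 2026). The offline guarantee in Ji et al. (2023) is adapted from Zhu et al. (2023). Pananjady et al. (2017) show that connectivity does not suffice to estimate the matrix of comparison probabilities under strong stochastic transitivity. In our setting, each annotator follows BTL exactly and only the best action is sought.

**Heterogeneous annotators.** Jin et al. (2020) estimate a common score together with one scale parameter per annotator. The two works closest to ours allow arbitrary individual utilities and target their average. Gölz et al. (2025) show that one comparison per user does not identify the best alternative, and they extend the bound to several comparisons for a restricted class of voting rules. Aiyer and Shao (2026) show that $\Theta(\log(1/\varepsilon))$ repetitions of one pair per user are necessary and sufficient to resolve a gap $\varepsilon$. Their lower bound matches moments, as ours does. The hard instances in both works use annotators who disagree about the order. Ours use annotators who agree on the entire order, and they give the rate for each weighted graph and each fixed $k$.

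**Tools.** The path identity behind our algorithm is the classical product rule for BTL odds (Luce, 1959), whose algebra is studied by Sturmfels and Welker (2011). Statistics whose sign or mean is unaffected by individual heterogeneity are familiar from panel data (Manski, 1987; Bonhomme, 2012), as is the special role of the logistic link (Chamberlain, 2010). Our lower bound builds on the broken circuit basis of Proudfoot and Speyer (2006).

**Notation.** Paths and cycles are simple and are identified with their edge sets. For numbers $x_e$ indexed by edges and a multiset $M$ of edges, we write $x^M=\prod_{e\in M}x_e$. We set $1/0=\infty$, and a disconnected graph has infinite diameter.

## 2 Preliminaries

### 2.1 Contextual bandit

A tabular contextual bandit has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, an unknown reward $r:\mathcal S\times\mathcal A\to[0,R]$, and a state distribution $\rho$ of full support. The suboptimality of a policy $\pi$ is
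$$\mathrm{SubOpt}(\pi)=\sum_s\rho(s)\Big(\max_a r(s,a)-\mathbb E_{a\sim\pi(\cdot|s)}\,r(s,a)\Big).$$

### 2.2 Offline policy learning

A *query* consists of a state and an unordered pair of distinct actions. Queries are drawn from a distribution $d$ known to the learner. The *comparison graph* $G_s$ has vertex set $\mathcal A$, and its edges are the queries $e$ at state $s$ with probability $d_e>0$. We order the edges by $d_e$, break ties in a fixed way, and use "heavier" and "lighter" for this strict order. Each edge also has a fixed, arbitrary orientation.

## 3 Crowd Preference Model

Fix $\lambda\in(0,1)$. A *crowd* is an unknown distribution $\nu$ over bias functions $\bar h$. We impose two conditions.

**Condition 1.** Each bias function satisfies $\bar h(0)=0$, $\bar h(R)=R$, and
$$\lambda(x-y)\le\bar h(x)-\bar h(y)\le(x-y)/\lambda\qquad\text{for }0\le y\le x\le R.$$

**Remark 1.** Up to constants, this is the class of Ji et al. (2023), for bias functions onto $[0,R]$. They require monotonicity, the bound $\bar h(x)-\bar h(y)\le C_2\bar h(x-y)$, and the same bound for $\bar h^{-1}$ with a constant $C_1$. Condition 1 gives these with $C_1=C_2=\lambda^{-2}$. Conversely, summing increments over a partition of $[0,R]$ gives $\bar h(x)\ge x/(2C_2)$. Hence $\bar h^{-1}$ is $2C_1C_2$-Lipschitz, and by symmetry so is $\bar h$.

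**Condition 2.** The dataset comes from $N$ annotators drawn independently from $\nu$. Each receives $k$ independent queries from $d$, independently of $\bar h$. Given $\bar h$ and the queries, the answers are independent and follow the biased BTL model
$$\mathbb P[a\text{ is preferred to }b\text{ at }s]=\frac{\exp(\bar h(r(s,a)))}{\exp(\bar h(r(s,a)))+\exp(\bar h(r(s,b)))}.$$
The learner sees which answers came from the same annotator.

The case $k=1$ is an ordinary i.i.d. preference dataset. We study the minimax suboptimality
$$\mathfrak M_{N,k}(d)=\inf_{\widehat\pi}\sup_{r,\nu}\mathbb E[\mathrm{SubOpt}(\widehat\pi)].$$

**Example of Crowd Preference.** Take one state, $k=1$, $R=3$, $\lambda=0.15$, and uniform queries on the path $a-x-y-b$. Then $C^\dagger<3$. In the first instance, $e^r=(13.5,\,3,\,1,\,11)$. Half of the crowd perceives $(13.5,\,1.5,\,1,\,11)$ and half perceives $(13.5,\,9,\,1,\,11)$, through piecewise linear biases. In the second instance, nobody is biased and $e^r=(9,\,3,\,1,\,11)$. Both instances give
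$$\mathbb P[a\succ x]=\mathbb P[x\succ y]=3/4,\qquad\mathbb P[b\succ y]=11/12.$$
Everyone favors $a$ in the first and $b$ in the second, with reward gaps above $0.2$. Every learner therefore has expected suboptimality above $0.1$ on one of them.

**Path coverage.** Fix a state and write $u_x=\bar h(r(s,x))$. Code the answer to an oriented edge $e=(x,y)$ as $Y=1$ if $x$ is preferred and $Y=-1$ otherwise. Then
$$\mathbb E[Y\mid\bar h]=t_e(u):=\tanh\big((u_x-u_y)/2\big).$$
Let $C$ be a path from $a$ to $b$, or a cycle, in which case $a=b$. Let $\sigma_e=\pm1$ record whether $C$ traverses $e$ along its orientation. Then
$$F_C(u):=\sum_{B\subseteq C,\ |B|\text{ odd}}\sigma^Bt^B(u)=\frac{\sinh((u_a-u_b)/2)}{\prod_{(x,y)\in C}\cosh((u_x-u_y)/2)}.\tag{1}$$
Indeed, the sum equals $\frac12\prod(1+\sigma_et_e)-\frac12\prod(1-\sigma_et_e)$, and $1\pm\tanh z=\exp(\pm z)/\cosh z$.

For a path, $F_C$ has the sign of $r(s,a)-r(s,b)$ for every annotator. Its degree in $t$ is the largest odd number not exceeding $|C|$. Define the *core* $C^\circ$ to be $C$ if $|C|$ is odd, and $C$ without its heaviest edge if $|C|$ is even. With
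$$L:=2\lceil k/2\rceil,$$
we have $|C^\circ|\le k$ exactly when $|C|\le L$. The *path coverage* of a pair $a\ne b$ is
$$\kappa_k(s,a,b):=\sum_{\substack{P\text{ a path from }a\text{ to }b\text{ in }G_s\\|P|\le L}}d^{P^\circ}.\tag{2}$$
For example, $\kappa_1=\kappa_2=d_{ab}+\sum_{x\ne a,b}\min\{d_{ax},d_{xb}\}$. For deterministic $\pi$, define the *crowd concentrability coefficients*
$$C_k^\ddagger(\pi):=\sum_s\rho(s)\max_{b\ne\pi(s)}\kappa_k(s,\pi(s),b)^{-1/2},\qquad C_k^\ddagger:=\max_\pi C_k^\ddagger(\pi).$$

## 4 Results for Crowd Preference

We give two lower bounds and then an algorithm that matches them. The proofs are in the appendix.

### 4.1 Lower Bound under Large Diameter

**Theorem 1.** *For all $k\ge1$, $R>0$ and $\lambda\in(0,1)$, there is $c_0=c_0(k,R,\lambda)>0$ with the following property. If $G_s$ has diameter greater than $2\lceil k/2\rceil$, then*
$$\mathfrak M_{N,k}(d)\ge c_0\,\rho(s)\qquad\text{for every }N.$$
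*This remains true if the learner chooses each annotator's $k$ queries adaptively from the support of $d$.*

Thus, for no fixed $k$ does finiteness of $C^\dagger$ make a crowd learnable, however close $\lambda$ is to $1$.

### 4.2 Lower Bound under Arbitrary Coverage

**Theorem 2.** *There are $c_k>0$, depending only on $k$, and $\theta_0=\theta_0(S,A,k,R,\lambda)>0$ such that, for every $\rho$, $d$, $N$ and every choice of pairs $a_s\ne b_s$,*
$$\mathfrak M_{N,k}(d)\ge\frac14\sum_s\rho(s)\min\left\{\theta_0,\ \frac{c_k}{\sqrt{N\kappa_k(s,a_s,b_s)}}\right\}.$$
*This holds even if the learner is told that the optimal action at each $s$ is $a_s$ or $b_s$. For $k\le2$, one can take $\theta_0$ independent of $A$.*

**Proof sketch.** The data depend on the crowd only through the moments $\mathbb E_\nu[t^M]$ with $|M|\le k$, and the moment indexed by $M$ is observed with frequency about $d^M$. We start from a tie between $a$ and $b$, move $r(s,a)$ by $\pm\theta$, and reweight the annotators to hide the move. The obstacles are the polynomial relations that the $t_e$ satisfy under the tie. We show that the monomials containing no core of a cycle or of an $a$–$b$ path satisfy no linear relation, so reweighting can hold all their moments fixed. We then express the other monomials through these by (1). A moment can change only if this rewriting uses an $a$–$b$ path. A counting argument bounds the total frequency of such moments by $O_k(\kappa_k)$, whatever the size of the graph.

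### 4.3 Upper Bound with Knowledge of the Sampling Distribution

The algorithm averages the polynomials (1) over short paths. It then selects the action against which the evidence is weakest.

> **Algorithm 1: Path averaging for contextual bandits**
>
> 1. For each state $s$ and ordered pair $a\ne b$, let $\kappa=\kappa_k(s,a,b)$. If $\kappa=0$, set $\widehat F_{s,a,b}=0$. Otherwise, summing over the paths in (2), expand
> $$\kappa^{-1}\sum_Pd^{P^\circ}F_P=\sum_B\phi_Bt^B.$$
> 2. If $\kappa>0$, compute for each annotator, with queries $e_1,\dots,e_k$ and answers $Y_1,\dots,Y_k$,
> $$Z=\sum_B\frac{\phi_B}{|B|!\,d^B}\,\mathbf 1\big\{\{e_1,\dots,e_{|B|}\}=B\big\}\,Y_1\cdots Y_{|B|}.$$
> Let $\widehat F_{s,a,b}$ be the average of $Z$ over the annotators.
> 3. Return $\widehat\pi(s)\in\arg\min_a\max_{b\ne a}\sqrt{\kappa_k(s,a,b)}\,\widehat F_{s,b,a}$.

**Theorem 3.** *For every reward $r$, crowd $\nu$, deterministic optimal policy $\pi^\star$ and $N\ge1$, Algorithm 1 satisfies*
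$$\mathbb E[\mathrm{SubOpt}(\widehat\pi)]\le\frac{16}{\lambda}\Big(\sqrt2\cosh\frac R2\Big)^L\,C_k^\ddagger(\pi^\star)\sqrt{\frac{\log(2A)}N}.$$

The algorithm needs neither $\lambda$ nor $R$, and the bound involves only pairs that contain an optimal action. The three theorems together give our characterization.

**Corollary 1.** *$\mathfrak M_{N,k}(d)\to0$ as $N\to\infty$ if and only if every $G_s$ has diameter at most $2\lceil k/2\rceil$. In that case, for $N\ge c_k^2\theta_0^{-2}/\min_{s,a\ne b}\kappa_k(s,a,b)$,*
$$\frac{c_k}4\cdot\frac{C_k^\ddagger}{\sqrt N}\ \le\ \mathfrak M_{N,k}(d)\ \le\ c(k,R,\lambda)\,C_k^\ddagger\sqrt{\frac{\log(2A)}N}.$$

Since $\kappa_{2j}=\kappa_{2j-1}$, an even-numbered answer changes neither the threshold nor the coefficient $C_k^\ddagger$.

**Remark 2.** If the optimal action is known to be $a_s$ or $b_s$, restrict step 3 to these two actions. The same proof gives the bound $c(k,R,\lambda)\sum_s\rho(s)(N\kappa_k(s,a_s,b_s))^{-1/2}$. For large $N$, this matches Theorem 2 with no logarithmic gap.

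For a concrete case, consider queries that vary one attribute at a time.

**Corollary 2.** *Let $S=1$ and $\mathcal A=\{1,\dots,q\}^m$ with $q\ge3$. Let $d$ be uniform on the pairs that differ in exactly one coordinate. Then $(C^\dagger)^2\le mA/2$. If $m>2\lceil k/2\rceil$, no learner is consistent. Otherwise, up to constants depending only on $m$ and $k$,*
$$(C_k^\ddagger)^2\asymp A^{2\lceil m/2\rceil-1/m}.$$

## 5 Comparison with Other Feedback Models

### 5.1 Human Rating from a Crowd

Suppose each annotator instead rates one action, chosen at random from a query drawn from $d$. Let $d(s,a)$ be the probability that $(s,a)$ is rated. As in Ji et al. (2023), the rating has conditional mean $\bar h(r(s,a))$ and conditional variance at most some $V_{\rm rate}^2$. The following bound is a routine application of median-of-means.

**Proposition 1.** *Let $\delta\in(0,1)$ and $\ell=\lceil8\log(SA/\delta)\rceil\le N$. There is a learner that, for every crowd, satisfies with probability at least $1-\delta$*
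$$\mathrm{SubOpt}(\widehat\pi)\le\frac6\lambda\sum_s\rho(s)\max_a\sqrt{\frac{(V_{\rm rate}^2+R^2)\,\ell}{N\,d(s,a)}}.$$

Ratings survive pooling because an average of increasing functions is increasing. An average of BTL models, on the other hand, need not be a BTL model.

In the setting of Corollary 2, ratings reach suboptimality $\varepsilon$ with $\widetilde O(A/\varepsilon^2)$ samples. So do preferences from a single annotator, spread evenly over the edges (Han et al., 2026, Theorem 4.1). For fixed $k$ and small $\varepsilon$, crowd preferences need $\Omega(A^{3/2}/\varepsilon^2)$ samples with two attributes and $\Omega(A^{11/3}/\varepsilon^2)$ with three.

### 5.2 Crowd Preference under the Thurstone Model

The gain from additional answers depends on the logistic link. In the biased Thurstone model, $a$ is preferred to $b$ with probability $\Phi(u_a-u_b)$, where $\Phi$ is the standard normal distribution function.

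**Theorem 4.** *Under the biased Thurstone model, for every fixed $k\ge1$, the minimax suboptimality tends to zero if and only if every $G_s$ has diameter at most $2$.*

## 6 Conclusion

We have characterized offline policy learning from the preferences of annotators who share a ranking but distort rewards differently. Connectivity is replaced by a diameter bound of $2\lceil k/2\rceil$, and effective resistance is replaced by the reciprocal of path coverage. This answers the mixture question of Ji et al. (2023) for crowds in which each annotator gives a bounded number of answers. We have not optimized the dependence on $k$. Our proof gives only $c_k\ge\exp(-O(k^4))$, and it does not quantify $\theta_0$ or $c_0$. It remains open how path coverage gives way to effective resistance when $k$ grows with the size of the graph.

## Appendix A. Additional Notation

In Appendices A and B, $G=(V,E)$ is a simple graph with weights $d_e>0$ of total at most $1$. We fix vertices $a\ne b$ and write $\kappa$ for their path coverage (2). Let $W=\{u\in\mathbb R^V:u_a=u_b\}$.

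Let $H$ be the multigraph obtained by identifying $a$ with $b$. Its edge set is still $E$. A *circuit* is a cycle of $H$, where loops and pairs of parallel edges count as cycles. Viewed in $G$, a circuit is either a cycle or an $a$–$b$ path. By (1), $F_C$ vanishes on $W$ for every circuit $C$. It vanishes on all of $\mathbb R^V$ if $C$ is a cycle of $G$.

A multiset $M$ of edges, and likewise the monomial $t^M$, is *reduced* if $M$ contains the core of no circuit. The empty multiset is reduced. The *weight* of a family of multisets is the sum of $d^M$ over its members.

## Appendix B. Supporting Lemmas

The first lemma is the graphic case of the basis given by Theorem 4 of Proudfoot and Speyer (2006). We include a proof for completeness. A *broken cycle* is a cycle without its heaviest edge.

**Lemma 1.** *In a loopless multigraph with totally ordered edges, let $\ell_e=w_x-w_y$ for $e=(x,y)$, where the $w_x$ are indeterminates. The functions $1/\ell^M$, over multisets $M$ containing no broken cycle, are linearly independent.*

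*Proof.* We induct on the number of edges, the case of no edges being trivial. Suppose there is a nonempty relation with all coefficients nonzero. Let $f=(x,y)$ be the lightest edge of the graph, and let $j$ be its largest multiplicity in the relation. If $j=0$, delete $f$ and apply the induction hypothesis.

If $j\ge1$, then $f$ has no parallel edge, since otherwise $\{f\}$ would be a broken cycle. Multiply the relation by $\ell_f^j$ and set $w_x=w_y$. This gives a relation on the loopless graph obtained by contracting $f$. Its terms come from those $M$ in which $f$ has multiplicity $j$, with $f$ removed, and they are distinct.

If $C$ is a cycle of the contracted graph, then $C$ or $C\cup\{f\}$ is a cycle of the original graph with the same heaviest edge. Since $f\in M$ for each surviving term, none of these terms contains a broken cycle of the contracted graph. This contradicts the induction hypothesis. ∎

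**Lemma 2.** *The reduced monomials $t^M(u)$ are linearly independent on every nonempty open subset of $W$.*

*Proof.* Suppose $\sum_M\alpha_Mt^M=0$ on such a set, where the sum is finite and nonempty, each $M$ is reduced, and each $\alpha_M\ne0$. No loop of $H$ occurs in it. Put $z_x=\exp(u_x)$ for the vertices $x$ of $H$. Then $t_{(x,y)}=(z_x-z_y)/(z_x+z_y)$, so the relation is an identity of rational functions of $z$. It therefore holds also when some $z_x$ are negative.

Let $M_0$ have the largest size $p$ in the relation. It contains no circuit, so its support is a forest in $H$. Choose signs $\chi_x\in\{\pm1\}$ that differ across every edge of $M_0$. Let $H'$ be the bipartite subgraph formed by all edges across which $\chi$ differs.

Substitute $z_x=\chi_x\exp(2\epsilon w_x)$, with distinct reals $w_x$. Then $t_e=\coth(\epsilon\ell_e)$ for $e\in H'$ and $t_e=\tanh(\epsilon\ell_e)$ otherwise. Multiplying by $\epsilon^p$ and letting $\epsilon\to0$ gives
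$$\sum_{|M|=p,\ M\text{ supported in }H'}\alpha_M/\ell^M=0.$$
This sum includes $M_0$. Every cycle of $H'$ is an even circuit, so its broken cycle is its core. Hence no $M$ in the sum contains a broken cycle of $H'$, contradicting Lemma 1. ∎

**Lemma 3.** *There are a constant $K$ depending only on $k$ and a family $\mathcal B$ of multisets, of weight at most $K\kappa$, with the following property. For each $M$ with $|M|\le k$, some linear combination $T_M$ of reduced monomials of degree at most $k$ satisfies*
$$|t^M(u)-T_M(u)|\le K\,|u_a-u_b|\,\mathbf 1\{M\in\mathcal B\}\qquad\text{for all }u\in\mathbb R^V.$$

*Proof.* We consider only multisets of size at most $k$. Let $\langle M\rangle$ be the set of edges of $G$ whose endpoints both lie among $a$, $b$ and the endpoints of $M$. It has at most $\binom{2k+2}2$ elements. Put $D=k\binom{2k+2}2$.

*Step 1: rewriting.* For each nonreduced $M$, fix a circuit $C$ with $C^\circ\subseteq M$. The *children* of $M$ are the multisets $M'=M-C^\circ+B$, where $B\subseteq C$ has odd size and $B\ne C^\circ$. There are fewer than $2^k$ of them, and none is larger than $M$. By the definition of $F_C$,
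$$t^M=\sum_{M'\text{ a child of }M}\pm\,t^{M'}\ \pm\ t^{M-C^\circ}F_C.\tag{3}$$
Each child is of one of two types.

(i) If $B\subsetneq C^\circ$, then $M'\subsetneq M$.

(ii) Otherwise, $|C|$ is even and $B$ contains the heaviest edge $g$ of $C$. Choose $f\in C\setminus B$ and set $M''=M-f+g$. Then $M'\subseteq M''$, and $f$ is lighter than $g$. Removing one edge from a circuit of length at least two leaves all its vertices in $H$ covered. Hence $g\in\langle M\rangle$ and $f\in\langle M''\rangle$.

*Step 2: termination.* By (i) and (ii), all descendants of $M$ use only edges of $\langle M\rangle$. Number these edges $1,2,\dots$ from the heaviest down. The sum of the numbers in a multiset is at most $D$, and it strictly decreases from parent to child. So the tree of descendants of $M$ has depth at most $D$.

Apply (3) repeatedly and drop its last term each time. This produces a signed sum $T_M$ of at most $2^{kD}$ reduced monomials, with $T_M=t^M$ on $W$. Every monomial of degree at most $k$ is $(k/2)$-Lipschitz in $u_a$. Therefore
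$$|t^M(u)-T_M(u)|\le k2^{kD}|u_a-u_b|.$$

Let $\mathcal B_0$ consist of the multisets containing the core of an $a$–$b$ path. Let $\mathcal B_{i+1}$ consist of $\mathcal B_i$ and all parents of its members, and put $\mathcal B=\mathcal B_D$. If $M\notin\mathcal B$, its rewriting uses only cycles of $G$. All dropped terms then vanish identically, so $T_M=t^M$ on $\mathbb R^V$.

*Step 3: counting.* Since $\sum_ed_e\le1$, the multisets of any one size have weight at most $1$. So the multisets containing a given $M'$ have weight at most $(k+1)d^{M'}$. In particular, $\mathcal B_0$ has weight at most $(k+1)\kappa$.

Fix $M'$. Together with its parents of type (i), it has weight at most $(k+1)d^{M'}$. A parent $M$ of type (ii) satisfies $d^M\le d^{M''}$ for the associated $M''\supseteq M'$. It is recovered from $M''$ by choosing $g\in M''$ and $f\in\langle M''\rangle$, which can be done in at most $D$ ways. These parents thus have weight at most $D(k+1)d^{M'}$.

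Passing from $\mathcal B_i$ to $\mathcal B_{i+1}$ therefore multiplies the weight by at most $(k+1)(D+1)$. We may take
$$K=\max\big\{k2^{kD},\ ((k+1)(D+1))^{D+1}\big\}.\qquad∎$$

**Lemma 4.** *Let $I\subseteq[0,R]$ be a closed interval of positive length. There are $\theta_0>0$ and bias functions $\bar h_1,\dots,\bar h_J$ that satisfy Condition 1, map $I$ onto itself and equal the identity outside $I$. There are also rewards $r_\theta\in I^V$ and probability vectors $\nu_\theta$ on $\{1,\dots,J\}$, for $|\theta|\le\theta_0$. For $0<\theta\le\theta_0$, they have the following properties.*

*(a) Under $r_\theta$, action $a$ beats every other action by at least $\theta$. Under $r_{-\theta}$, action $b$ does.*

*(b) The moments $\mu_\theta(M)=\sum_j\nu_\theta(j)\,t^M(\bar h_j\circ r_\theta)$ satisfy*
$$\sum_{|M|\le k}d^M\big(\mu_\theta(M)-\mu_{-\theta}(M)\big)^2\le4K^3\kappa\,\theta^2.$$

*The number $\theta_0$ depends on the weights only through the order of the edges.*

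*Proof.* Write $I=[\alpha,\alpha+|V|\beta]$. Let $r_0$ give both $a$ and $b$ the value $\alpha+(|V|-1)\beta$. Let it give the other vertices the values $\alpha+\beta,\dots,\alpha+(|V|-2)\beta$. Put $r_\theta=r_0+\theta\mathbf 1_a$ for $|\theta|\le\beta/4$. Then (a) holds.

Let $U=\{u\in W:\|u-r_0\|_\infty<(1-\lambda)\beta/4\}$, and let $J$ be the number of reduced multisets of size at most $k$. By Lemma 2, the evaluation vectors $(t^M(u))_M$ for $u\in U$, indexed by these multisets, span $\mathbb R^J$. Choose $u^1,\dots,u^J\in U$ whose evaluation vectors form a basis.

Define $\bar h_j(x)-x$ to be $u^j_v-r_0(v)$ when $|x-r_0(v)|\le\beta/4$. Let it vanish outside $I$ and at the endpoints of $I$, and interpolate linearly on the remaining gaps. Each gap has length at least $\beta/2$, so the slopes of $\bar h_j$ lie in $[\lambda,2-\lambda]\subseteq[\lambda,1/\lambda]$. Moreover,
$$\bar h_j\circ r_\theta=u^j+\theta\mathbf 1_a.$$

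Define $\nu_\theta$ by the square linear system
$$\sum_j\nu_\theta(j)\,t^M(u^j+\theta\mathbf 1_a)=\frac1J\sum_jt^M(u^j)\qquad(M\text{ reduced},\ |M|\le k).\tag{4}$$
At $\theta=0$, the system is invertible and its solution is uniform. By continuity, it has a positive solution for $|\theta|\le\theta_0$, for some $\theta_0\in(0,\beta/4]$. The equation for $M=\emptyset$ says that $\nu_\theta$ sums to one. So far the weights have entered only through the edge order.

By (4), the average of $T_M$ over the crowd is the same at $\theta$ and at $-\theta$. Lemma 3 then gives
$$|\mu_\theta(M)-\mu_{-\theta}(M)|\le2K\theta\,\mathbf 1\{M\in\mathcal B\}.$$
Squaring and summing against $d^M$ proves (b). ∎

## Appendix C. Proofs for the Lower Bounds

### C.1 Proof of Theorem 1

Apply Lemma 4, with $I=[0,R]$, to the path on $0,1,\dots,L+1$ with equal weights and with its two ends as the distinguished vertices. Here $\kappa=0$, so all moments of degree at most $k$ agree at $\theta_0$ and $-\theta_0$. This $\theta_0$ depends only on $k$, $R$ and $\lambda$.

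Choose $a,b$ at distance greater than $L$ in $G_s$. Define $\psi(b)=L+1$, and $\psi(x)=\min\{\mathrm{dist}(a,x),L\}$ for $x\ne b$. Only $a$ maps to $0$ and only $b$ maps to $L+1$. Every neighbor of $b$ maps to $L$. Hence $\psi$ changes by at most one across each edge.

Consider the two instances with rewards $r(s,x)=r_{\pm\theta_0}(\psi(x))$, zero rewards at all other states, and crowds $\nu_{\pm\theta_0}$. For every query $e$ in the support of $d$, the quantity $t_e$ is either zero or, up to sign, an edge variable of the path. The probability that an annotator gives answers $Y_i$ to at most $k$ such queries $e_i$ is
$$\mathbb E_\nu\prod_i\frac{1+Y_it_{e_i}}2.$$
This is the same in both instances. The probability of a full transcript is the product of these expressions over the annotators, times the probabilities of the query choices. So the transcripts have the same law, even under adaptive querying.

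One of $a,b$ is selected at $s$ with probability at most $1/2$. By Lemma 4(a), the expected suboptimality is at least $\rho(s)\theta_0/2$ in the instance where that action is optimal. ∎

### C.2 Proof of Theorem 2

*The instances.* Divide $[0,\min\{R,1\}]$ into $S$ equal intervals $I_s$. Apply Lemma 4 to each $(G_s,a_s,b_s,I_s)$. There are finitely many graphs on $\mathcal A$, edge orders and pairs, so one $\theta_0(S,A,k,R,\lambda)>0$ works in all cases. Write $\kappa_s=\kappa_k(s,a_s,b_s)$ and set
$$c_k=(2\cdot4^{k+1}k!\,K^3)^{-1/2},\qquad\theta_s=\min\{\theta_0,\ c_k/\sqrt{N\kappa_s}\}.$$

For $\omega\in\{\pm1\}^S$, use the reward $r_{\omega_s\theta_s}$ at state $s$. An annotator draws a type from $\nu_{\omega_s\theta_s}$ independently for each $s$, and uses that type's bias function on $I_s$. Outside these intervals the bias function is the identity. The result satisfies Condition 1.

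*Neighboring instances.* Suppose two sign vectors differ only at $s$. In an annotator's record, replace each query at another state by a blank $\bot$, and replace its answer by a fair sign. The full record can be simulated from this censored record without knowing $\omega_s$, because types are independent across states. It therefore suffices to compare the laws $P_+$ and $P_-$ of the censored record.

Set $t_\bot=0$. Let $Q$ have the same query distribution as $P_\pm$ and independent fair answers. The densities with respect to $Q$ are
$$p_\pm=\mathbb E_{\nu_{\pm\theta_s}}\prod_{i=1}^k(1+Y_it_{e_i}).$$
Since $|t_e|\le\tanh(1/2)<1/2$, we have $p_-\ge2^{-k}$.

Let $\Delta(M)=\mu_{\theta_s}(M)-\mu_{-\theta_s}(M)$, with $\Delta(M)=0$ if $M$ contains a blank. Given the queries, the products $\prod_{i\in\Lambda}Y_i$ for $\Lambda\subseteq\{1,\dots,k\}$ are orthonormal under $Q$. Also, the multiset $\{e_i\}_{i\in\Lambda}$ equals a given $M$ with probability at most $k!\,d^M$. Therefore
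$$\begin{aligned}
\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)&\le2^k\,\mathbb E_Q(p_+-p_-)^2\\
&=2^k\sum_\Lambda\mathbb E_Q\,\Delta(\{e_i\}_{i\in\Lambda})^2\\
&\le4^kk!\sum_{|M|\le k}d^M\Delta(M)^2\\
&\le4^{k+1}k!\,K^3\kappa_s\theta_s^2\le\frac1{2N},
\end{aligned}$$
where the last line uses Lemma 4(b). By Pinsker's inequality, the two laws of the whole dataset are within total variation distance $1/2$.

*Conclusion.* Averaged over these two instances, any learner selects a suboptimal action at $s$ with probability at least $1/4$. Each such selection costs at least $\rho(s)\theta_s$. Averaging over $\omega$ and summing over $s$, as in Assouad's lemma, gives $\frac14\sum_s\rho(s)\theta_s$. In every instance, the optimal action at $s$ is $a_s$ or $b_s$.

*The case $k\le2$.* At each state, split the actions other than $a=a_s$ and $b=b_s$ into two classes, according to whether $d_{ax}\ge d_{bx}$. Merge each class into one vertex, add the weights of parallel edges, and treat queries inside a class as blanks. This leaves $\kappa_2=d_{ab}+\sum_x\min\{d_{ax},d_{bx}\}$ unchanged. Apply Lemma 4 to the resulting four-vertex graph, and give each action the reward of its class. The original record can again be simulated from the merged one. The argument above then applies with $\theta_0$ independent of $A$. ∎

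## Appendix D. Proofs for the Upper Bound

### D.1 Proof of Theorem 3

Fix a state and omit it from the notation. First consider a pair $a,b$ with $\kappa=\kappa_k(a,b)>0$.

*Mean.* Each set $B$ in Algorithm 1 has odd size at most $L-1\le k$. The first $|B|$ queries form $B$ with probability $|B|!\,d^B$. Hence $\mathbb E[Z\mid\bar h]=\kappa^{-1}\sum_Pd^{P^\circ}F_P(u)$. If $r(a)\ge r(b)$, then (1) and Condition 1 give
$$\mathbb E\widehat F_{a,b}\ge\frac{\lambda\,(r(a)-r(b))}{2\cosh^L(R/2)}.\tag{5}$$
Also, $\widehat F_{b,a}=-\widehat F_{a,b}$.

*Range and variance.* Fix $B$ of odd size. For an $a$–$b$ path $P\supseteq B$, let $P'=P$ if $|P|$ is odd. If $|P|$ is even, let $P'=P-f$ for some $f\in P\setminus B$. In both cases, $B\subseteq P'$ and $d^{P^\circ}\le d^{P'}$.

The vertices of odd degree in $P'$ form the set $\{a,b\}$ in the first case and $\{a,b\}\triangle f$ in the second. So $P'$ determines $P$, and
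$$\kappa|\phi_B|\le\sum_{P\supseteq B}d^{P'}\le d^B\prod_e(1+d_e)\le3d^B.$$
At most one $B$ of each size contributes to $Z$. Thus $|Z|\le3\sinh(1)/\kappa\le4/\kappa$. Each $F_P$ has at most $2^{L-1}$ terms, so $\mathbb E|Z|\le\sum_B|\phi_B|\le2^{L-1}$. It follows that $\mathbb EZ^2\le2^{L+1}/\kappa$.

*Selection.* Let $a^\star=\pi^\star(s)$ and $\kappa_\star=\min_{b\ne a^\star}\kappa_k(a^\star,b)$. We may assume $\kappa_\star>0$. Define
$$\xi=\max_{b\ne a^\star}\sqrt{\kappa_k(a^\star,b)}\,\big|\widehat F_{a^\star,b}-\mathbb E\widehat F_{a^\star,b}\big|.$$
By (5), the objective in step 3 is at most $\xi$ at $a^\star$, and hence also at the selected action $\widehat a$. If $\widehat a\ne a^\star$, this gives $\sqrt{\kappa_k(a^\star,\widehat a)}\,\widehat F_{a^\star,\widehat a}\le\xi$. Applying (5) again,
$$r(a^\star)-r(\widehat a)\le\frac{4\cosh^L(R/2)}\lambda\cdot\frac{\xi}{\sqrt{\kappa_\star}}.\tag{6}$$

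We use the maximal form of Bernstein's inequality (Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10). Suppose each of $X_1,\dots,X_p$ is an average of $N$ i.i.d. centered variables with variance at most $v$ and absolute value at most $c$. Then
$$\mathbb E\max_i|X_i|\le\sqrt{\frac{2v\log(2p)}N}+\frac{c\log(2p)}{3N}.$$
Take $v=2^{L+1}$ and $c=8/\sqrt{\kappa_\star}$, and put $\eta=\log(2A)/(N\kappa_\star)$. If $\eta\le1$, then
$$\mathbb E\xi/\sqrt{\kappa_\star}\le\sqrt{2^{L+2}\eta}+8\eta/3\le4\cdot2^{L/2}\sqrt\eta.$$
With (6), the expected loss at this state is at most $16\lambda^{-1}(\sqrt2\cosh(R/2))^L\sqrt\eta$. If $\eta>1$, this quantity exceeds $R$, so the bound still holds. Summing against $\rho$ completes the proof. ∎

### D.2 Proof of Corollary 2

With one state, the coefficient of Ji et al. (2023) is given by
$$(C^\dagger)^2=\sup_{v\ne0,\ \mathbf 1^\top v=0}\frac{v(a^\star)^2}{\sum_{e=(x,y)}d_e\,(v(x)-v(y))^2}.$$
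This is at most the reciprocal of the spectral gap of the weighted Laplacian. The comparison graph is the Hamming graph. It has diameter $m$, unweighted spectral gap $q$, and $|E|=m(q-1)q^m/2\asymp q^{m+1}$ edges. Thus $(C^\dagger)^2\le|E|/q\le mA/2$, and Theorem 1 covers the case $m>L$.

Now let $m\le L$ and write $\bar j=2\lceil j/2\rceil$. Consider a pair at distance $j$. A path of length $\ell$ contributes $|E|^{1-\bar\ell}$ to (2). There are at most $m^\ell q^{\ell-j}$ such paths, because the last change to each of the $j$ differing coordinates is forced. They contribute $O(q^{m+1-j-m\bar\ell})$ in total, and $\bar\ell\ge\bar j$.

Conversely, there is at least one path of length $j$, and there are at least $q-2$ of length $j+1$. So there are at least $q^{\bar j-j}/3$ paths of length $\bar j\le L$. Hence $\kappa_k\asymp q^{m+1-j-m\bar j}$. The exponent is smallest at $j=m$, where $\kappa_k\asymp A^{1/m-\bar m}$. ∎

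## Appendix E. Proof of Proposition 1

We may assume that every $d(s,a)$ is positive. The function $g=\mathbb E_\nu\bar h$ satisfies Condition 1. For each $(s,a)$, multiply each rating by the indicator that it concerns $(s,a)$, and divide by $d(s,a)$. This gives $N$ i.i.d. variables with mean $g(r(s,a))$ and variance at most $v_{s,a}=(V_{\rm rate}^2+R^2)/d(s,a)$.

Split them into $\ell$ blocks, each of size at least $N/(2\ell)$. By Chebyshev's inequality, each block average is within $\sqrt{8v_{s,a}\ell/N}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median of the block averages fails this bound with probability at most $\exp(-\ell/8)\le\delta/(SA)$.

Choose the action with the largest median at each state. When all $SA$ bounds hold, its loss at $s$ is at most $2\lambda^{-1}\max_a\sqrt{8v_{s,a}\ell/N}$. ∎

## Appendix F. Proof of Theorem 4

The conditional mean of an answer is now $t_{(x,y)}=\tau(u_x-u_y)$, where $\tau=2\Phi-1$ is odd and entire.

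Suppose all diameters are at most $2$, and run Algorithm 1 with $k=1$ on each annotator's first answer. Each path polynomial is $\tau(u_a-u_b)$ or $\tau(u_a-u_x)-\tau(u_b-u_x)$. Both are at least $\lambda\tau'(R)(r(a)-r(b))$ when $r(a)\ge r(b)$. With this in place of (5), the proof of Theorem 3 gives a risk of order $N^{-1/2}$.

For the converse, consider the path on $0,1,2,3$ with $u_0=u_3$. Its edge variables are $\tau(x)$, $\tau(y)$ and $-\tau(x+y)$, where $x=u_0-u_1$ and $y=u_1-u_2$. We claim that all monomials in these variables are linearly independent on every nonempty open set.

A linear relation would extend to all $(x,y)\in\mathbb C^2$. Fix a transcendental $\zeta>0$, put $(x,y)=(iX,i\zeta X)$, and let $X\to\infty$. Since $|\tau(iX)|=\sqrt{2/\pi}\int_0^X\exp(z^2/2)\,dz$, the monomial with exponents $(j_1,j_2,j_3)$ has modulus
$$\exp\Big(\big(j_1+j_2\zeta^2+j_3(1+\zeta)^2+o(1)\big)X^2/2\Big).$$
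These growth rates are distinct for distinct exponents. One term of the relation would therefore dominate all the others, which proves the claim.

Now carry out the construction of Lemma 4, using all monomials of degree at most $k$ in (4). This gives two crowds whose moments agree up to degree $k$ and which favor opposite ends of the path. The argument of Section C.1, with $L=2$, transfers them to any graph of diameter greater than $2$. The minimax suboptimality is then bounded away from zero. ∎
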